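\documentclass[wcp]{jmlr}

\usepackage{bm}
\usepackage{algorithmic}
\usepackage{algorithm}
\allowdisplaybreaks

\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}

\title[A Short Convergence Proof for QHM]{A Short Proof of Asymptotic and Non-Asymptotic Convergence of Quasi-Hyperbolic Momentum using Increasing Batch Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Momentum complicates the analysis of stochastic nonconvex optimization because it makes the search direction a biased estimate of the gradient. For quasi-hyperbolic momentum (QHM), Imaizumi and Iiduka proved a convergence rate and an asymptotic convergence result which show that a growing batch size can take the place of a decaying learning rate. In this paper, we give a shorter proof of their main theorem, under the same hypotheses and with a smaller constant. Their assumptions make the objective function Lipschitz continuous, so a single inequality removes the momentum term and leaves one step of stochastic gradient descent. We also treat their second theorem, in which the momentum need not decay. A scalar recursion for the mean age of the momentum replaces its error analysis and shows that two of its hypotheses are unnecessary.
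\end{abstract}
\begin{keywords}
quasi-hyperbolic momentum; nonconvex optimization; batch size; Lipschitz continuity; convergence rate
\end{keywords}

\section{Introduction}
Stochastic gradient descent (SGD) \citep{robbins} has a very short analysis for smooth nonconvex functions: apply the descent lemma to one step, take the expectation, and sum \citep{ghadimi}. Momentum methods, which go back to the heavy-ball method \citep{polyak}, mix past stochastic gradients into the search direction, and the resulting bias has to be controlled. \citet{yan} did so with an auxiliary sequence of iterates under a bounded gradient assumption, and \citet{liu} did so with a Lyapunov function without that assumption.

Quasi-hyperbolic momentum (QHM) \citep{ma} (Section \ref{sec:alg}, Algorithm \ref{alg:qhm}) has a learning rate $\alpha_k$ and two momentum weights $\beta_k$ and $\gamma_k$. It interpolates between SGD and the normalized stochastic heavy-ball method (NSHB) \citep{gupal}. \citet{gitman} studied its almost sure convergence for decaying learning rates, both when $\beta_k\to0$ and when $\gamma_k\beta_k\to1$.

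Motivated by the proposal of \citet{smith} to enlarge the batch size $b_k$ during training, \citet{imaizumi} proved two theorems on mini-batch QHM. Their main theorem concerns decreasing $\gamma_k\beta_k$. With a constant learning rate, an exponentially growing batch size, and step-decay momentum, it bounds the least expected squared gradient norm over $K$ steps by $\mathcal{O}(1/K)$. Its proof applies the descent lemma to the whole QHM step and expands the squared norm of the search direction. This produces three terms containing the previous momentum, which are estimated separately and carried through the rest of the calculation. Their second theorem allows increasing $\beta_k$ and rests on a recursion for the mean squared distance between the momentum and the full gradient.

Later work includes a general momentum framework that contains QHM \citep{wang} and a simple Lyapunov function for NSHB with scheduled learning rates and batch sizes \citep{kondo}. The latter needs no gradient bound, but it keeps $\beta_k$ fixed, restricts $\alpha_{k+1}/\alpha_k$, and has the noise term $\sum_k\alpha_k/b_k$ instead of $\sum_k\alpha_k^2/b_k$. Hence, it does not yield the main theorem of \citet{imaizumi}. The original proof of that theorem is the only one we know of.

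\subsection{Contribution}
We give self-contained proofs for both regimes considered by \citet{imaizumi}.
\begin{itemize}
\item We prove their main theorem by adding one inequality to the standard proof for SGD (Theorem \ref{th:main}).
\end{itemize}

A QHM step is an SGD step with learning rate $\eta_k=\alpha_k(1-\gamma_k\beta_k)$, followed by a displacement of length at most $\alpha_k\gamma_k\beta_kG$, where $G$ is the assumed bound on the gradients. The same assumption makes the objective function $f$ Lipschitz continuous with constant $G$. Writing $\bm{g}_k$ for the mini-batch gradient, we therefore have
\begin{align*}
f(\bm{x}_{k+1})\leq f(\bm{x}_k-\eta_k\bm{g}_k)+\alpha_k\gamma_k\beta_kG^2.
\end{align*}
The momentum is gone before smoothness is used. Thus, there is no square to expand and no cross term to estimate, and no auxiliary iterates or Lyapunov function are needed. A factor $1+\alpha_{\max}L$ in the original bound came from the expansion and disappears with it.

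The SGD estimate is that of \citet{ghadimi}. The general idea of analyzing a method as a gradient method with errors is classical \citep{bertsekas}, and the splitting of the QHM step appears in \citet{gitman} and \citet{imaizumi}. The simplification consists of measuring the error in the value of $f$.

\begin{itemize}
\item We strengthen their second theorem by following a single deterministic number, the mean age of the momentum (Theorem \ref{th:age}).
\end{itemize}

The resulting bound has no variance term, and the hypotheses $\beta_k(\alpha_k/2+1)\leq1$ and $\sum_k(1-\beta_k)/b_k<+\infty$ are not needed. The original asymptotic statement follows for every smoothness constant $L$. The original rate follows for $L\geq1$, a restriction that its proof uses and that cannot be dropped (Corollary \ref{cor:source}).

We borrow the idea of comparing the current gradient with each past stochastic gradient from the fixed-momentum analysis of \citet{defossez}; see also \citet[Lemma 3.4]{xu}. The mean age of a moving average is a familiar notion, and the estimate that sums it is a weighted Hardy-type inequality in the spirit of \citet{copson}. We prove the forms that we use.

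\section{Preliminaries}
\subsection{Notation}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm on $\mathbb{R}^d$, and we set $[n]:=\{1,\ldots,n\}$ and $[0:n]:=\{0,\ldots,n\}$. The objective function is the average $f:=\frac1n\sum_{i\in[n]}f_i$ of differentiable, possibly nonconvex functions $f_i\colon\mathbb{R}^d\to\mathbb{R}$. The symbol $\E$ denotes the total expectation.

\subsection{Conditions and Algorithm}\label{sec:alg}
The setting is that of \citet{imaizumi}.
\begin{enumerate}
\item[(C1)] $\nabla f$ is Lipschitz continuous with constant $L>0$, and $f\geq f_\star$ for some $f_\star\in\mathbb{R}$.
\item[(C2)] Given the samples of the earlier iterations, each index $\xi\in[n]$ drawn at iteration $k$ yields a vector $\nabla f_\xi(\bm{x}_k)$ with mean $\nabla f(\bm{x}_k)$ and variance at most $\sigma^2$.
\item[(C3)] Iteration $k$ draws $b_k$ indices $\xi_{k,1},\ldots,\xi_{k,b_k}$, independently of each other and of the earlier samples.
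\end{enumerate}

\begin{algorithm}
\caption{Mini-batch QHM}\label{alg:qhm}
\begin{algorithmic}[1]
\REQUIRE $\bm{x}_0\in\mathbb{R}^d$, $\bm{d}_{-1}\in\{\bm{0},\nabla f(\bm{x}_0)\}$, and deterministic sequences $\alpha_k\geq0$, $\beta_k\in[0,1)$, $\gamma_k\in[0,1]$, $b_k\in\mathbb{N}$
\FOR{$k=0,1,\ldots$}
\STATE $\bm{g}_k:=\frac{1}{b_k}\sum_{i\in[b_k]}\nabla f_{\xi_{k,i}}(\bm{x}_k)$
\STATE $\bm{d}_k:=(1-\beta_k)\bm{g}_k+\beta_k\bm{d}_{k-1}$
\STATE $\bm{m}_k:=(1-\gamma_k)\bm{g}_k+\gamma_k\bm{d}_k$
\STATE $\bm{x}_{k+1}:=\bm{x}_k-\alpha_k\bm{m}_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We allow two values of $\bm{d}_{-1}$ because \citet{imaizumi} take $\bm{d}_{-1}=\bm{0}$ in their boundedness lemma, while the proof of their second theorem needs $\bm{d}_{-1}=\nabla f(\bm{x}_0)$. We abbreviate
\begin{align*}
\bm{h}_k:=\nabla f(\bm{x}_k),\qquad \theta_k:=\gamma_k\beta_k,\qquad \Delta:=f(\bm{x}_0)-f_\star,\qquad t_k:=\sum_{i=0}^{k-1}\alpha_i.
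\end{align*}
Steps 3 and 4 then combine to give
\begin{align}\label{eq:m}
\bm{m}_k=(1-\theta_k)\bm{g}_k+\theta_k\bm{d}_{k-1}.
\end{align}

\section{Asymptotic and Non-Asymptotic Convergence of Mini-batch QHM}
This section states the results, and Appendix \ref{app} proves them. Both theorems of \citet{imaizumi} make the following assumption, and so do ours.

\begin{assumption}[Bounded gradients]\label{as:G}
There is $G>0$ such that $\|\nabla f_i(\bm{x})\|\leq G$ for every $i\in[n]$ and $\bm{x}\in\mathbb{R}^d$.
\end{assumption}

\begin{theorem}[Gradient bound for decreasing $\gamma_k\beta_k$]\label{th:main}
Assume (C1)--(C3) and Assumption \ref{as:G}. Let $\alpha_k\leq\alpha_{\max}<2/L$ for all $k$, and let $\bar\theta:=\sup_k\gamma_k\beta_k<1$.

\noindent{\em (i) [Convergence Rate]} For every $K\in\mathbb{N}$ with $t_K>0$,
\begin{align*}
\min_{k\in[0:K-1]}\E\left[\|\nabla f(\bm{x}_k)\|^2\right]
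\leq\frac{2\Delta A_K+L\sigma^2B_K+2\alpha_{\max}G^2C_K}{(1-\bar\theta)(2-\alpha_{\max}L)},
\end{align*}
where
\begin{align*}
A_K:=\frac{1}{t_K},\qquad B_K:=\frac{1}{t_K}\sum_{k=0}^{K-1}\frac{\alpha_k^2}{b_k},\qquad C_K:=\frac{1}{t_K}\sum_{k=0}^{K-1}\gamma_k\beta_k.
\end{align*}
{\em (ii) [Convergence]} If $\sum_k\alpha_k=+\infty$, $\sum_k\gamma_k\beta_k<+\infty$, and $\sum_k\alpha_k^2/b_k<+\infty$, then
\begin{align*}
\liminf_{k\to\infty}\E\left[\|\nabla f(\bm{x}_k)\|\right]=0.
\end{align*}
\end{theorem}

The main theorem of \citet{imaizumi} is this statement with the coefficient of $C_K$ multiplied by $1+\alpha_{\max}L$. Theorem \ref{th:main} therefore implies it in full. The quantities $A_K$, $B_K$, and $C_K$ are unchanged, so estimates of them for particular schedulers apply as before. For example, the bound is $\mathcal{O}(1/K)$ when the learning rate is a positive constant and both $\sum_k1/b_k$ and $\sum_k\gamma_k\beta_k$ are finite.

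When $\gamma_k\beta_k$ stays away from zero, $C_K$ does not tend to zero. The next theorem covers this case and places no restriction on the schedules.

\begin{theorem}[Gradient bound for arbitrary $\beta_k$ and $\gamma_k$]\label{th:age}
Assume (C1)--(C3) and Assumption \ref{as:G}.

\noindent{\em (i) [Convergence Rate]} For every $K\in\mathbb{N}$ with $t_K>0$,
\begin{align*}
\min_{k\in[0:K-1]}\E\left[\|\nabla f(\bm{x}_k)\|^2\right]
\leq\frac32\Delta A_K+\frac12LG^2C'_K+2LG^2D'_K,
\end{align*}
where
\begin{align*}
C'_K:=\frac{1}{t_K}\sum_{k=0}^{K-1}\alpha_k^2,\qquad D'_K:=\frac{1}{t_K}\sum_{k=0}^{K-1}\frac{\alpha_k^2}{1-\beta_k}.
\end{align*}
{\em (ii) [Convergence]} If $\sum_k\alpha_k=+\infty$ and $\sum_k\alpha_k^2/(1-\beta_k)<+\infty$, then
\begin{align*}
\liminf_{k\to\infty}\E\left[\|\nabla f(\bm{x}_k)\|\right]=0.
\end{align*}
\end{theorem}

The second theorem of \citet{imaizumi} assumes $\beta_k(\alpha_k/2+1)\leq1$ throughout. Its asymptotic part is Theorem \ref{th:age}(ii) with the further hypothesis $\sum_k(1-\beta_k)/b_k<+\infty$. Its non-asymptotic part is the inequality
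\begin{align}\label{eq:source}
\min_{k\in[0:K-1]}\E\left[\|\nabla f(\bm{x}_k)\|^2\right]
\leq2\Delta A_K+4\sigma^2B'_K+5L^2G^2C'_K+2L^2G^2D'_K,
\end{align}
where $B'_K:=t_K^{-1}\sum_{k=0}^{K-1}(1-\beta_k)/b_k$. This is stated without a restriction on $L$, but its proof uses $L\leq L^2$.

\begin{corollary}[Validity of the bound \eqref{eq:source}]\label{cor:source}
Under the assumptions of Theorem \ref{th:age}, \eqref{eq:source} holds whenever $L\geq1$. It can fail for $L=1/100$, even if $\beta_k(\alpha_k/2+1)\leq1$ for all $k$.
\end{corollary}

Since (C1) remains true when $L$ is enlarged, \eqref{eq:source} always holds with $\max\{L,1\}$ in place of $L$. The absence of $B'_K$ from Theorem \ref{th:age} matters when $\beta_k$ and $b_k$ are constant and $\alpha_k=\alpha_0/\sqrt{k+1}$. In that case $B'_K$ grows like $\sqrt{K}$, whereas Theorem \ref{th:age} gives the usual SGD rate $\mathcal{O}(\log K/\sqrt{K})$.

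\section{Conclusion}
The main theorem of \citet{imaizumi} follows, with a better constant, from the one-step estimate for SGD and the Lipschitz continuity of $f$. When the momentum does not decay, its bias along the gradient is controlled by its mean age, which gives a bound for all schedules and batch sizes. Both arguments rely on Assumption \ref{as:G}, as the original proofs do, and they do not address unbounded gradients.

\begin{thebibliography}{16}

\bibitem[Bertsekas and Tsitsiklis(2000)]{bertsekas}
D.~P. Bertsekas and J.~N. Tsitsiklis.
\newblock Gradient convergence in gradient methods with errors.
\newblock \emph{SIAM Journal on Optimization}, 10(3):627--642, 2000.

\bibitem[Copson(1928)]{copson}
E.~T. Copson.
\newblock Note on series of positive terms.
\newblock \emph{Journal of the London Mathematical Society}, 3:49--51, 1928.

\bibitem[D\'efossez et~al.(2022)]{defossez}
A.~D\'efossez, L.~Bottou, F.~Bach, and N.~Usunier.
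\newblock A simple convergence proof of Adam and Adagrad.
\newblock \emph{Transactions on Machine Learning Research}, 2022. arXiv:2003.02395.

\bibitem[Ghadimi and Lan(2013)]{ghadimi}
S.~Ghadimi and G.~Lan.
\newblock Stochastic first- and zeroth-order methods for nonconvex stochastic programming.
\newblock \emph{SIAM Journal on Optimization}, 23(4):2341--2368, 2013.

\bibitem[Gitman et~al.(2019)]{gitman}
I.~Gitman, H.~Lang, P.~Zhang, and L.~Xiao.
\newblock Understanding the role of momentum in stochastic gradient methods.
\newblock In \emph{Advances in Neural Information Processing Systems}, volume~32, 2019.

\bibitem[Gupal and Bazhenov(1972)]{gupal}
A.~Gupal and L.~Bazhenov.
\newblock A stochastic analog of the conjugate gradient method.
\newblock \emph{Cybernetics}, 8(1):138--140, 1972.

\bibitem[Imaizumi and Iiduka(2025)]{imaizumi}
K.~Imaizumi and H.~Iiduka.
\newblock Both asymptotic and non-asymptotic convergence of quasi-hyperbolic momentum using increasing batch size.
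\newblock arXiv:2506.23544, 2025.

\bibitem[Kondo and Iiduka(2026)]{kondo}
Y.~Kondo and H.~Iiduka.
\newblock Accelerating SGDM via learning rate and batch size schedules: A Lyapunov-based analysis.
\newblock \emph{Transactions on Machine Learning Research}, 2026. arXiv:2508.03105.

\bibitem[Liu et~al.(2020)]{liu}
Y.~Liu, Y.~Gao, and W.~Yin.
\newblock An improved analysis of stochastic gradient descent with momentum.
\newblock In \emph{Advances in Neural Information Processing Systems}, volume~33, 2020.

\bibitem[Ma and Yarats(2019)]{ma}
J.~Ma and D.~Yarats.
\newblock Quasi-hyperbolic momentum and Adam for deep learning.
\newblock In \emph{International Conference on Learning Representations}, 2019.

\bibitem[Polyak(1964)]{polyak}
B.~T. Polyak.
\newblock Some methods of speeding up the convergence of iteration methods.
\newblock \emph{USSR Computational Mathematics and Mathematical Physics}, 4:1--17, 1964.

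\bibitem[Robbins and Monro(1951)]{robbins}
H.~Robbins and S.~Monro.
\newblock A stochastic approximation method.
\newblock \emph{The Annals of Mathematical Statistics}, 22(3):400--407, 1951.

\bibitem[Smith et~al.(2018)]{smith}
S.~L. Smith, P.-J. Kindermans, C.~Ying, and Q.~V. Le.
\newblock Don't decay the learning rate, increase the batch size.
\newblock In \emph{International Conference on Learning Representations}, 2018.

\bibitem[Wang and Yurtsever(2026)]{wang}
Z.~Wang and A.~Yurtsever.
\newblock Generalized stochastic gradient descent with momentum methods for smooth optimization.
\newblock arXiv:2602.23444, 2026.

\bibitem[Xu et~al.(2022)]{xu}
D.~Xu, J.~Liu, Y.~Lu, J.~Kong, and D.~P. Mandic.
\newblock Last-iterate convergence analysis of stochastic momentum methods for neural networks.
\newblock arXiv:2205.14811, 2022.

\bibitem[Yan et~al.(2018)]{yan}
Y.~Yan, T.~Yang, Z.~Li, Q.~Lin, and Y.~Yang.
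\newblock A unified analysis of stochastic momentum methods for deep learning.
\newblock In \emph{Proceedings of IJCAI}, pages 2955--2961, 2018.

\end{thebibliography}

\appendix

\section{Appendix}\label{app}
\subsection{Lemmas}
The first lemma collects the standard facts needed for Theorem \ref{th:main}.

\begin{lemma}\label{lem:basic}
Under (C1)--(C3) and Assumption \ref{as:G}, the following hold for all $\bm{x},\bm{y}\in\mathbb{R}^d$ and $k\geq0$.
\begin{enumerate}
\item[(a)] $\nabla f(\bm{x})$, $\bm{g}_k$, $\bm{d}_{k-1}$, and $\bm{m}_k$ have norm at most $G$. In particular, $f$ is $G$-Lipschitz.
\item[(b)] $f(\bm{y})\leq f(\bm{x})+\langle\nabla f(\bm{x}),\bm{y}-\bm{x}\rangle+\frac L2\|\bm{y}-\bm{x}\|^2$.
\item[(c)] $\E\langle\bm{h}_k,\bm{g}_k\rangle=\E\|\bm{h}_k\|^2$ and $\E\|\bm{g}_k\|^2-\E\|\bm{h}_k\|^2=\E\|\bm{g}_k-\bm{h}_k\|^2\leq\sigma^2/b_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
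Each vector in (a) is a convex combination of vectors of norm at most $G$. Part (b) is the descent lemma, obtained by integrating $\nabla f$ along the segment from $\bm{x}$ to $\bm{y}$. Part (c) holds because, given the earlier samples, $\bm{g}_k$ is the average of $b_k$ independent vectors with mean $\bm{h}_k$ and variance at most $\sigma^2$.
\end{proof}

The second lemma is used only for Theorem \ref{th:age}. If $\bm{g}_j$ is regarded as computed at time $t_j$, then $s_k$ below is the mean age of $\bm{d}_{k-1}$ at time $t_k$.

\begin{lemma}\label{lem:age}
Define $s_0:=\|\bm{h}_0-\bm{d}_{-1}\|/(2LG)$ and $s_{k+1}:=\beta_ks_k+\alpha_k$. Under the assumptions of Lemma \ref{lem:basic}, for all $k\geq0$,
\begin{align*}
\E\langle\bm{h}_k,\bm{h}_k-\bm{m}_k\rangle\leq2LG^2s_k.
\end{align*}
\end{lemma}

\begin{proof}
Let $0\leq j\leq k$. By (C1) and Lemma \ref{lem:basic}(a), $\|\bm{h}_k-\bm{h}_j\|\leq LG(t_k-t_j)$. By Lemma \ref{lem:basic}(c), $\E\langle\bm{h}_j,\bm{h}_j-\bm{g}_j\rangle=0$ and $\E\|\bm{h}_j-\bm{g}_j\|\leq(\E\|\bm{g}_j\|^2)^{1/2}\leq G$. Hence,
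\begin{align}\label{eq:stale}
\E\langle\bm{h}_k,\bm{h}_k-\bm{g}_j\rangle
=\E\langle\bm{h}_k-\bm{h}_j,\ \bm{h}_k+(\bm{h}_j-\bm{g}_j)\rangle
\leq2LG^2(t_k-t_j).
\end{align}
The vector $\bm{d}_{-1}$ satisfies the same bound with the time $\tau_{-1}:=-s_0$, since
\begin{align*}
\langle\bm{h}_k,\bm{h}_k-\bm{d}_{-1}\rangle
\leq G\left(\|\bm{h}_k-\bm{h}_0\|+\|\bm{h}_0-\bm{d}_{-1}\|\right)
\leq2LG^2(t_k-\tau_{-1}).
\end{align*}
Now average the times as Algorithm \ref{alg:qhm} averages the gradients, by setting $\tau_j:=(1-\beta_j)t_j+\beta_j\tau_{j-1}$. Taking the same convex combinations of \eqref{eq:stale} and the last inequality gives
\begin{align*}
\E\langle\bm{h}_k,\bm{h}_k-\bm{d}_{k-1}\rangle\leq2LG^2(t_k-\tau_{k-1})=2LG^2s_k.
\end{align*}
The equality holds because $t_0-\tau_{-1}=s_0$ and $t_{j+1}-\tau_j=\beta_j(t_j-\tau_{j-1})+\alpha_j$. Finally, \eqref{eq:m} and Lemma \ref{lem:basic}(c) give $\E\langle\bm{h}_k,\bm{h}_k-\bm{m}_k\rangle=\theta_k\E\langle\bm{h}_k,\bm{h}_k-\bm{d}_{k-1}\rangle$. The claim follows from $0\leq\theta_k\leq1$ and $s_k\geq0$.
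\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
\begin{proof}
Put $\eta_k:=\alpha_k(1-\theta_k)$. By \eqref{eq:m}, $\bm{x}_{k+1}=(\bm{x}_k-\eta_k\bm{g}_k)-\alpha_k\theta_k\bm{d}_{k-1}$. Using first part (a) of Lemma \ref{lem:basic} and then parts (b) and (c), we obtain
\begin{align*}
\E f(\bm{x}_{k+1})
&\leq\E f(\bm{x}_k-\eta_k\bm{g}_k)+\alpha_k\theta_kG^2\\
&\leq\E f(\bm{x}_k)-\frac{\eta_k(2-L\eta_k)}{2}\E\|\bm{h}_k\|^2+\frac{L\sigma^2\eta_k^2}{2b_k}+\alpha_k\theta_kG^2.
\end{align*}
Sum over $k<K$, and use $f\geq f_\star$ and $(1-\bar\theta)\alpha_k\leq\eta_k\leq\alpha_k\leq\alpha_{\max}$:
\begin{align*}
(1-\bar\theta)(2-\alpha_{\max}L)\sum_{k=0}^{K-1}\alpha_k\E\|\bm{h}_k\|^2
\leq2\Delta+L\sigma^2\sum_{k=0}^{K-1}\frac{\alpha_k^2}{b_k}+2\alpha_{\max}G^2\sum_{k=0}^{K-1}\theta_k.
\end{align*}
The sum on the left is at least $t_K\min_{k<K}\E\|\bm{h}_k\|^2$, which gives (i). In (ii), the right side is bounded in $K$ while $\sum_k\alpha_k=+\infty$. This forces $\liminf_k\E\|\bm{h}_k\|^2=0$, and (ii) follows from $(\E\|\bm{h}_k\|)^2\leq\E\|\bm{h}_k\|^2$.
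\end{proof}

\subsection{Proof of Theorem \ref{th:age}}
\begin{proof}
Lemma \ref{lem:basic}(a), (b) and Lemma \ref{lem:age} give
\begin{align}\label{eq:step}
\alpha_k\E\|\bm{h}_k\|^2\leq\E f(\bm{x}_k)-\E f(\bm{x}_{k+1})+\frac12LG^2\alpha_k^2+2LG^2\alpha_ks_k.
\end{align}
Since $s_{k+1}=\beta_ks_k+(1-\beta_k)\frac{\alpha_k}{1-\beta_k}$, convexity of the square yields $s_{k+1}^2\leq\beta_ks_k^2+\frac{\alpha_k^2}{1-\beta_k}$. Together with Young's inequality, this shows that
\begin{align*}
2\alpha_ks_k\leq(1-\beta_k)s_k^2+\frac{\alpha_k^2}{1-\beta_k}\leq s_k^2-s_{k+1}^2+\frac{2\alpha_k^2}{1-\beta_k}.
\end{align*}
Insert this into \eqref{eq:step} and sum over $k<K$:
\begin{align*}
\sum_{k=0}^{K-1}\alpha_k\E\|\bm{h}_k\|^2
\leq\Delta+LG^2s_0^2+\frac12LG^2\sum_{k=0}^{K-1}\alpha_k^2+2LG^2\sum_{k=0}^{K-1}\frac{\alpha_k^2}{1-\beta_k}.
\end{align*}
Lemma \ref{lem:basic}(b) with $\bm{x}=\bm{x}_0$ and $\bm{y}=\bm{x}_0-\bm{h}_0/L$ gives $\|\bm{h}_0\|^2\leq2L\Delta$. Thus, $LG^2s_0^2\leq\|\bm{h}_0\|^2/(4L)\leq\Delta/2$ for either choice of $\bm{d}_{-1}$. Parts (i) and (ii) now follow as in the proof of Theorem \ref{th:main}, where for (ii) we use $\alpha_k^2\leq\alpha_k^2/(1-\beta_k)$.
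\end{proof}

\subsection{Proof of Corollary \ref{cor:source}}
\begin{proof}
If $L\geq1$, each coefficient in Theorem \ref{th:age}(i) is at most the corresponding coefficient in \eqref{eq:source}, and $B'_K\geq0$.

For the second claim, let $L=1/100$, $d=1$, and $n=2$. Let $f$ be the Huber function with $f(0)=0$ and $f'(x)=\max\{-1,\min\{Lx,1\}\}$. Sample $f_1(x):=f(x)+x$ and $f_2(x):=f(x)-x$ with equal probability. The assumptions hold with $f_\star=0$, $\sigma^2=1$, and $G=2$. Take $x_0=\alpha_k=1/L$, $b_k=1$, $\gamma_k=0$, and any $\beta_k\in[0,1/51]$, so that $\beta_k(\alpha_k/2+1)\leq1$.

If $|x_k|=1/L$, then $x_{k+1}=x_k-(Lx_k\pm1)/L=\mp1/L$. Hence, $|f'(x_k)|=1$ for all $k$, and the left side of \eqref{eq:source} equals $1$. On the other hand, $\Delta=1/(2L)$, $A_K=L/K$, $B'_K\leq L$, $C'_K=1/L$, and $D'_K\leq1.02/L$. The right side is therefore at most $1/K+32.16L=1/K+0.3216$, which is less than $1$ for $K\geq2$.
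\end{proof}

\end{document}
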